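# Unique Factorization of Clicks for Counterfactual Learning and Evaluation in Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A click probability is the product of an exposure probability and a preference, and implicit feedback reveals only the product. Xu et al. (2020) take this as a reason to train against a worst-case exposure mechanism. We show that the two factors can be recovered without specifying a model for either. Besides positivity, we assume that exposure patterns and tastes overlap across users and are not collinear across items. All explanations of the clicks that meet these conditions form a Boolean algebra. For two dot-product recommenders with unknown nonlinear links, this leaves only user and item scalings and the exchange of the factors. The explanations solve an adversarial game, and we compute them in polynomial time from noisy data. For analytic models with $d$ impressions per user, the clicks, the impression totals and $O(\log(1/\delta))$ randomized impressions determine the preference matrix with probability about $1-\delta$. In the sparse regime the mean squared error is $\tilde O(1/d)$. Up to logarithms, this is optimal even for a learner who holds the complete exposure log.

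## 1 Introduction

Users can only click on what they are shown. What they are shown is decided by an earlier recommender, whose scores and impression log are usually unavailable. Supervised learning on clicks therefore estimates a blend of the users' tastes and the old system's choices, and offline evaluation inherits the same blend.

Xu, Ruan, Korpeoglu, Kumar and Achan [1] trace both difficulties to the non-identifiability of the exposure mechanism. They also point out that the mechanism is itself a recommendation model, and use this fact to set up a game between two recommenders. Their generalization bound controls a worst-case weighted risk. It does not say whether the true preference is learned, and they close by noting that the benefit depends on how much uncertainty the identifiability problem actually causes.

We determine that uncertainty under an overlap condition, starting from the same fact. A recommender acts on its own imperfect picture of each user. Users with the same taste can then receive different exposure, and users with different tastes the same exposure. This gives the rows of the log click matrix a product geometry. Positivity makes the geometry bounded, and bounded products are rigid. Our contributions are the following.

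- **Identification.** We describe all admissible factorizations of a click kernel, with no assumption on rank, links, smoothness or embedding dimension (Theorem 1).
- **Computation.** We convert any uniformly accurate estimate of the log click rows into estimates of the factors in polynomial time. For finite-rank and analytic models, a small input error grows only by a dimension-free constant (Theorem 2).
- **Learning and evaluation.** For sparse feedback we attain, up to logarithms, the best rate that is possible with a complete exposure log (Theorem 3). The resulting estimate evaluates all sufficiently spread policies at once (Corollary 2).

## 2 Preliminaries

Users are denoted by $u$, and items $i$ belong to a probability space with law $\nu$. Let $O_{u,i}$ be the exposure and $Y_{u,i}\le O_{u,i}$ the click. Put
$$q(u,i)=\Pr(O_{u,i}=1),\qquad r(u,i)=\Pr(Y_{u,i}=1\mid O_{u,i}=1),\qquad p=qr .$$
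We assume positivity: $q/\rho$ and $r$ lie in $[\mu,1]$, where $\mu>0$ and $\rho$ is a sparsity level.

Exposure may also depend on the realized relevance, as in the Tukey model of [1]. In that case, let $r$ be the probability of relevance and $q$ the probability of exposure given relevance. Every statement below that uses only clicks remains valid.

**Profiles.** The *profile* of a positive kernel at $u$ is the logarithm of its $u$-th row, centered under $\nu$. It lies in $H=L^2(\nu)$. Write $\Phi(u)$, $\Psi(u)$ and $R(u)=\Phi(u)+\Psi(u)$ for the profiles of $q$, $r$ and $p$. The click kernel determines the bounded sets
$$S=\overline{\{R(u)\}},\qquad K=\overline{\operatorname{conv}}\,S,\qquad D=K-K .$$
Let $H_0$, $H_q$ and $H_r$ be the closed spans of $D$, of $\{\Phi(u)-\Phi(v)\}$ and of $\{\Psi(u)-\Psi(v)\}$. For an operator $A$, put $|A|_D=\sup_{e\in D}\|Ae\|$.

**Admissible factorizations.** A *factorization* writes $p$ as a product of two kernels with bounded logarithms. Two kernels are *equivalent*, written $\equiv$, if their ratio is a function of $u$ times a function of $i$. Clicks cannot assign such scalings to either factor. A factorization $(q,r)$ is *admissible* if it satisfies two conditions.

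- **Overlap.** $\Phi(u)+\Psi(v)\in K$ for all users $u,v$.
- **Separation.** For some $\gamma<1$, $|\langle f,g\rangle|\le\gamma\|f\|\|g\|$ for all $f\in H_q$ and $g\in H_r$.

**What the conditions mean.** Suppose that $q$ depends continuously on the logging system's embeddings $(a_u,b_i)$, and $r$ on the true embeddings $(x_u,z_i)$. None of these is observed.

Overlap holds if the support of $(a,x)$ is a product set, however strongly $a$ and $x$ are correlated. In particular, it holds if the conditional laws of $a$ given $x$ are mutually absolutely continuous. This is the case when $a$ is computed from a finite history of impressions and clicks, and every history has positive probability under every taste.

Separation holds with $\gamma=1-c$ if the law of $(b,z)$ dominates $c$ times the product of its marginals. Indeed, the product part contributes no covariance, and Cauchy–Schwarz bounds the rest.

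## 3 Method

Suppose that an operator $T$ on $H$ extracts the exposure part of a difference of profiles. Then $R(v)+T(R(u)-R(v))$ describes a counterfactual user with the exposure of $u$ and the taste of $v$. We let an adversary choose $u$ and $v$, together with a linear test $y$ that separates this counterfactual user from all real users $w$:
$$
\operatorname{gap}(T)=\sup_{u,v}\ \sup_{\|y\|\le1}\ \inf_w\ \big\langle y,\;R(v)+T(R(u)-R(v))-R(w)\big\rangle .
$$
By convex separation,
$$\operatorname{gap}(T)=\sup_{s,s'\in K}\operatorname{dist}\big(s'+T(s-s'),K\big).$$
The gap is convex in $T$, and $\operatorname{gap}(I-T)=\operatorname{gap}(T)$.

A *splitting* is a bounded idempotent $\Pi$ with zero gap. It maps $D$ into $D$, and $\Pi^c=I-\Pi$ is also a splitting. We identify splittings that agree on $H_0$. The basic estimate says that an operator with a small gap nearly respects every splitting.

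**Claim 1.** *For every splitting $\Pi$ and bounded operator $T$,*
$$|\Pi T\Pi^c|_D\le\|\Pi\|\operatorname{gap}(T).$$

The proof is in Appendix A.1.

### 3.1 Theoretical property

Call a kernel *prime* if the closed convex hull of its profiles is not a point and has only the splittings $0$ and $I$.

**Theorem 1 (unique factorization).** *Let $\log p$ be bounded.*

1. *Up to equivalence, admissible factorizations correspond bijectively to splittings, through $\Pi(R(u)-R(v))=\Phi(u)-\Phi(v)$.*
2. *The splittings commute on $H_0$ and form a Boolean algebra. Hence any two admissible factorizations have a common refinement:*
$$q\equiv p_{11}p_{12},\quad r\equiv p_{21}p_{22},\qquad q'\equiv p_{11}p_{21},\quad r'\equiv p_{12}p_{22}.$$
3. *If the algebra is finite, as it is when $\dim H_0<\infty$, its atoms give primes $p_1,\dots,p_N$ with $p\equiv p_1\cdots p_N$. The admissible preferences are exactly the $2^N$ subproducts.*
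4. *If $(q,r)$ is admissible and both factors are prime, the only admissible factorizations are $(q,r)$, $(r,q)$, $(p,1)$ and $(1,p)$, up to equivalence.*

The competing factorizations may have any architecture and dimension. The next result shows that the standard recommendation models are prime.

**Corollary 1.** *Let $r(u,i)\equiv F(\langle x_u,z_i\rangle)$. Suppose that $x_u$ ranges over a compact convex body, and that $z_i$ is bounded with support containing a neighborhood of $0$. If $\log F$ is $C^2$ with nonzero first and second derivatives at $0$, then $r$ is prime.*

This includes the links $\sigma(\beta_0+\beta_1t)$, $\beta_1\ne0$, of the kind used in [1]. If both factors of an admissible pair have this form, the clicks identify them up to scalings and exchange, although both links and both ranks are unknown. The proofs are in Appendices A.2 and A.3.

None of the three assumptions can simply be removed.

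- Without separation, $(p^\lambda,p^{1-\lambda})$ satisfies overlap for every $\lambda\in[0,1]$.
- Without overlap, if $2\le\dim H_0<\infty$, each of the continuum of idempotents on $H_0$ gives a separated factorization.
- Without boundedness, take $p=\exp(ab+xz)$, with $(a,x)$ ranging over $\mathbb R^2$ and $b,z$ independent signs. Then $K$ is a plane, and every idempotent on it has zero gap.

### 3.2 Minimax optimization

Now let $S$ be compact. Suppose that we are given points $\hat s_1,\dots,\hat s_n$ whose Hausdorff distance from $S$ is at most $\varepsilon\le1$. They may lie in a fixed Hilbert space containing $H$. Define $\hat K$, $\hat D$ and $\widehat{\operatorname{gap}}$ from these points, and let $Q$ be the orthogonal projection onto the span of $\hat D$. For $M\ge1$, put
$$\mathcal C=\{T=QTQ:\ \|T\|\le M,\ \widehat{\operatorname{gap}}(T)\le4M\varepsilon\}.$$
Let $\mathcal T_M$ be the set of splittings of norm at most $M$. It contains the true one if $M\ge(1-\gamma^2)^{-1/2}$.

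The set $\mathcal C$ is convex, but idempotence is not a convex constraint. We handle it by showing that three users suffice to locate any splitting approximately, after which an iteration removes the excess error.

> **Algorithm 1.** For each ordered triple $(o,v,v')$ of users, with repetitions allowed:
>
> 1. Find $T\in\mathcal C$ minimizing $\|(I-T)(\hat s_o-\hat s_v)\|+\|T(\hat s_o-\hat s_{v'})\|$.
> 2. Discard $T$ if $|T^2-T|_{\hat D}>\varepsilon^{1/3}$.
> 3. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times: replace $T$ by a point of $\mathcal C$ nearest to $3T^2-2T^3$ in $|\cdot|_{\hat D}$.
>
> Return a maximal subset of the results that is $\varepsilon^{1/3}$-separated in $|\cdot|_{\hat D}$.

Each minimization is a semidefinite program of polynomial size, with convex weights for each of the $n^2$ counterfactual users. Solving it to additive accuracy $\varepsilon$ changes only the constants below.

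Call $K$ *regular* if there is a point $s_0\in K$ with the following property. For every $\tau>0$ there is $\delta_0\in(0,1]$ such that, for all $\delta\le\delta_0$,
$$
\|y\|\le1,\quad \sup_{e\in D}\langle y,e\rangle\le\delta,\quad s\in K,\quad\|s-s_0\|\le\delta
\quad\Longrightarrow\quad|\langle y,s-s_0\rangle|\le\tau\delta. \tag{1}
$$

**Claim 2.** *$K$ is regular if $\dim H_0<\infty$. It is also regular if $S$ is the image of a cube under an $H$-valued map that is real-analytic near the cube.*

**Theorem 2 (stable factorization).** *There is a constant $C$, depending only on $M$, with the following properties.*

1. *For every compact $S$ and every $\Pi\in\mathcal T_M$, some operator $T$ from Step 1 satisfies*
$$|T-\Pi|_D\le C\big(\sqrt{\varepsilon\operatorname{diam}S}+\varepsilon\big).$$
2. *If $K$ is regular, then $\mathcal T_M$ is finite. For $\varepsilon<\varepsilon_0(K,M)$, Algorithm 1 returns exactly one operator $T$ for each $\Pi\in\mathcal T_M$ and nothing else, and $|T-\Pi|_D\le C\varepsilon$.*

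The proofs are in Appendices A.4 and A.5.

### 3.3 Learning and evaluation from sparse feedback

There are $n$ users and $m\asymp n$ items, sampled independently. The items are i.i.d. from $\nu$, with no restriction on their dimension. The users have i.i.d. unobserved embeddings $w_u\in[-1,1]^k$, for instance $w_u=(a_u,x_u)$, whose density is bounded below. Let
$$q(w,i)=\rho\,e^{h(w,i)},\qquad r(w,i)=e^{\psi(w,i)},\qquad e^h\in[\mu,1],\quad r\in[\mu,1-\mu],\quad\rho\le\tfrac12 .$$
The measurable functions $h,\psi$ are fixed and unknown. We assume that they extend holomorphically in $w$ to a fixed complex neighborhood of the cube, with a bound uniform in $i$. This covers logistic matrix factorization, softmax policies and networks with sigmoid or tanh units on bounded embeddings.

We assume that $(q,r)$ is admissible with $(1-\gamma^2)^{-1/2}\le M$. Given the users and items, the pairs $(O_{u,i},Y_{u,i})$ are independent. The learner knows $\rho,\mu,M,k$.

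Put $d=\rho m$, which is the order of the number of impressions per user. Let $\|\cdot\|_m$ and $\|\cdot\|_{nm}$ be the root-mean-square norms of vectors and matrices. Let $\bar h_u,\bar\psi_u\in\mathbb R^m$ be the sampled rows of $h,\psi$, centered over the $m$ items. A *randomized impression* is a fresh response to a uniformly chosen user–item pair.

**Theorem 3 (the rate of a complete exposure log).** *There is $A=A(k)$ such that the following holds for $d\ge(\log n)^{2A+1}$ and all large $n$. Put*
$$\varepsilon_n=(\log n)^A\big(d^{-1/2}+n^{-1/k}\big).$$
*The constants $C,c>0$ may depend on the model, but not on $n$ or $d$.*

1. *From $Y$ alone, a polynomial-time algorithm computes a list of candidates $(\hat\psi_u)_{u\le n}$. With probability at least $1-1/n$, the list has $|\mathcal T_M|$ entries, and one of them satisfies*
$$\max_{u,v}\|(\hat\psi_u-\hat\psi_v)-(\bar\psi_u-\bar\psi_v)\|_m\le C\varepsilon_n .$$
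*If $q$ and $r$ are prime, the list can be cut to two entries.*
2. *Suppose that the row and column sums of $O$ and $\lceil C\log(2/\delta)\rceil$ randomized impressions are also available. Then a polynomial-time algorithm returns a single matrix $\hat r$ such that, with probability at least $1-\delta-1/n$,*
$$\|\hat r-r\|_{nm}\le C\varepsilon_n .$$
3. *If $r$ depends on the user, every estimator has $\mathbb E\|\hat r-r\|_{nm}^2\ge c/d$. This holds even if it is given all of $O$, the functions $h,\psi$, the items, and $n$ randomized impressions.*

The proof is in Appendix A.6. For $d\le n^{2/k}$ and $\delta=1/d$, parts 2 and 3 match up to logarithms for each fixed model. The side information only resolves the ambiguities described in Theorem 1. The totals fix the scalings, and the randomized impressions select an entry of the list.

For a policy $\pi$, let $V(\pi)=\frac1n\sum_{u,i}\pi(i\mid u)\,r(u,i)$ be its online click rate. Define $\hat V$ by substituting $\hat r$.

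**Corollary 2.** *On the event of part 2, $|\hat V(\pi)-V(\pi)|\le C\sqrt\Gamma\,\varepsilon_n$ simultaneously for all policies with $\pi\le\Gamma/m$. The maximizer of $\hat V$ over any class of such policies has regret at most $2C\sqrt\Gamma\,\varepsilon_n$ in that class.*

This follows from Cauchy–Schwarz, since $\|m\pi\|_{nm}^2\le\Gamma$.

## 4 Relation to other work

Propensity weighting [2, 3] needs propensities that are known or estimable. Latent exposure models [4] and the game of [1] fit both factors without a recovery guarantee. Positive-unlabeled matrix completion [5] assumes uniform exposure, while completion under informative missingness [6, 7] observes the exposure mask. Identifiability results for click models [8, 9] use observed positions, together with document swaps or overlapping features. We know of no earlier recovery guarantee in which exposure and preference are both personalized, latent and of unknown form.

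The geometric principle is classical. Convex bodies have unique direct-sum decompositions (Gruber [10]), and $M$-projections of a Banach space commute (Cunningham [11], Alfsen and Effros [12]). The commutation in Theorem 1 is an instance of the latter fact, and Claim 1 is a quantitative form of it. Our contribution is the reduction of the exposure problem to this geometry, the primality of recommendation models, and Theorems 2 and 3.

Product supports are also used to separate scalar sources in bounded component analysis [13, 14], and to learn representations [15–17]. Our gap is a convex relative of the Hausdorff criterion of [15, 16]. The closest identification theorems are those of Ahuja et al. [17], for injective polynomial decoders, and Lachapelle et al. [18], for additive decoders. The latter allows more general supports than we do, but requires a sufficiently nonlinear $C^2$ diffeomorphism and known block sizes. Both concern exact solutions of a population problem. Our factors can be discrete, linear or of infinite rank, and we give guarantees on running time and on estimation from sparse binary data.

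The map $3T^2-2T^3$ is McWeeny's purification [19]. Our row estimator combines singular value thresholding [20, 21] with medians of means. Calibration to the totals is a form of matrix scaling.

## 5 Conclusion

Under positivity, overlap and separation, an unknown exposure mechanism leaves only scalings and a choice among the factors of the click kernel. These factors can be computed in polynomial time. For sparse analytic models, impression totals and a few randomized impressions are as informative as the full exposure log, up to logarithms.

**Scope and limitation.** Overlap is a substantive assumption. It fails if the logging system knows each user's taste exactly, and the constants deteriorate when mismatched users are rare. The threshold $\varepsilon_0$ comes from compactness and is not explicit. We do not know whether the term $n^{-1/k}$ can be removed, so optimality is claimed only for $d\le n^{2/k}$. Algorithm 1 has a large polynomial running time, and we report no experiments.

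# Appendix

Translating all profiles changes neither the gap nor Algorithm 1. In the geometric arguments we may therefore assume $0\in K$. A splitting then gives a direct sum $K=\Pi K+\Pi^cK$. The extreme points of a direct sum are exactly the sums of extreme points of its summands. We also use Milman's theorem: if $S$ is compact, all extreme points of $\overline{\operatorname{conv}}\,S$ lie in $S$.

## A.1 Proof for Claim 1

Let $e=w-w'$ with $w,w'\in K$, and put $g=\Pi T\Pi^ce$. For any $s\in K$, the points $v=\Pi s+\Pi^cw$ and $v'=\Pi s+\Pi^cw'$ lie in $K$. Hence $v'+T\Pi^ce$ is within $\operatorname{gap}(T)$ of $K$.

Applying $\Pi$ shows that $\Pi s+g$ is within $\|\Pi\|\operatorname{gap}(T)$ of $\Pi K$. Therefore
$$\langle g,\Pi s\rangle+\|g\|^2\le\sup_{s'\in K}\langle g,\Pi s'\rangle+\|g\|\,\|\Pi\|\operatorname{gap}(T).$$
The supremum is finite because $K$ is bounded. Take the supremum over $s$ and cancel. ∎

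## A.2 Proof for Theorem 1

**Part 1.** Let $(q,r)$ be admissible. Separation gives $\|f+g\|^2\ge(1-\gamma^2)\|f\|^2$ for $f\in H_q$ and $g\in H_r$. So $H_q+H_r$ is a closed direct sum. Let $\Pi$ project onto $H_q$ along $H_r$ and vanish on the orthogonal complement of the sum. Then $\|\Pi\|\le(1-\gamma^2)^{-1/2}$, and
$$R(v)+\Pi(R(u)-R(v))=\Phi(u)+\Psi(v)\in K .$$
Thus $\Pi$ is a splitting. Two factorizations give the same splitting exactly when their differences $\Phi(u)-\Phi(v)$ agree, which is equivalence.

Conversely, given a splitting $\Pi$, fix a user $u_0$ and set
$$\log q'(u,\cdot)=\Pi(R(u)-R(u_0)),\qquad r'=p/q'. \tag{A.1}$$
The function $\Pi(R(u)-R(u_0))$ lies in $D$, whose elements are centered and uniformly bounded. So this is a factorization. Zero gap gives overlap. Separation holds because the range and kernel of a bounded idempotent make a positive angle.

**Part 2.** For splittings $\Pi,\Pi'$, Claim 1 gives $\Pi\Pi'\Pi^c=\Pi^c\Pi'\Pi=0$ on $H_0$. Hence $\Pi\Pi'=\Pi\Pi'\Pi=\Pi'\Pi$ there, and this product is idempotent.

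For $s,s'\in K$, the point $t=s'+\Pi'(s-s')$ lies in $K$. So does $s'+\Pi(t-s')=s'+\Pi\Pi'(s-s')$. Splittings are therefore closed under products and complements. Applying (A.1) to the four products of $\Pi,\Pi^c$ with $\Pi',\Pi'^c$ gives the refinement.

**Part 3.** In a finite Boolean algebra, every element is a unique sum of atoms $\Pi_j$. Commuting idempotents on a finite-dimensional space are simultaneously diagonalizable, so the algebra is finite in that case. If $\Lambda$ is a splitting of $\Pi_jK$, then $\Lambda\Pi_j$ is a splitting of $K=\Pi_jK+\Pi_j^cK$ lying below $\Pi_j$. Thus $\Lambda$ is trivial, and the kernel associated with $\Pi_j$ is prime.

**Part 4.** Let $\Pi$ correspond to $(q,r)$. Any splitting $\Pi'$ commutes with $\Pi$, so it restricts to splittings of $\Pi K$ and $\Pi^cK$. These sets are translates of the profile hulls of $q$ and $r$. By primality, $\Pi'$ is $0$ or $I$ on each of $H_q$ and $H_r$. ∎

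## A.3 Proof for Corollary 1

Scalings only translate the set of profiles, so we may ignore them. Let $\varphi=\log F$, let $X$ be the convex body, and let $\Psi(x)$ be the centered function $z\mapsto\varphi(\langle x,z\rangle)$. Continuous functions of $z$ that agree almost everywhere agree near $0$, so we may compare Taylor coefficients there.

*Every profile is extreme.* Each point of the hull is $\int\Psi\,d\lambda$ for a probability measure $\lambda$ on $X$. If this equals $\Psi(x_0)$, the first two Taylor coefficients give
$$\int x\,d\lambda=x_0,\qquad\int xx^\top d\lambda=x_0x_0^\top .$$
So $\lambda$ is the point mass at $x_0$. Hence $\Psi$ is injective, and $\Psi(X)$ is exactly the set of extreme points.

*Distinct tangent spaces meet trivially.* The differential $d\Psi_xv$ is the centered function $\langle v,z\rangle\varphi'(\langle x,z\rangle)$. Suppose that $d\Psi_xv=d\Psi_{x'}v'$. The linear terms give $v=v'$, and the quadratic terms give $\langle v,z\rangle\langle x-x',z\rangle=0$ for all $z$. So $d\Psi_x$ is injective, and the ranges of $d\Psi_x$ and $d\Psi_{x'}$ meet only in $0$ when $x\ne x'$.

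*No splitting exists.* A nontrivial splitting would give a direct sum $\Psi(X)=S_1+S_2$ of sets with more than one point. Each $S_j$ is connected, being a projection of $\Psi(X)$. Choose $s_1\ne s_1'$ in $S_1$, and $t_j\to t$ in $S_2$ with $t_j\ne t$.

The unit vectors along $t_j-t$ are secant directions of $\Psi(X)$ at both $s_1+t$ and $s_1'+t$. The map $\Psi$ is a $C^1$ homeomorphism onto its image with injective differential. So a subsequence of these unit vectors converges to a vector tangent at both points. This is a contradiction. ∎

## A.4 Proof for Claim 2

If $\dim H_0<\infty$, then $D$ contains a ball of $H_0$ of some radius $c>0$. The projection of $y$ onto $H_0$ then has norm at most $\delta/c$. So $|\langle y,s-s_0\rangle|\le\delta^2/c$.

In the analytic case, write the map as $w\mapsto R(w)$. Let $s_0$ be a point of $S$ of largest norm. Then
$$\|R(w)-s_0\|^2\le2\langle s_0,s_0-R(w)\rangle .$$
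If $s=\int R\,d\lambda$ and $\|s-s_0\|\le\delta$, it follows that $\int\|R-s_0\|^2d\lambda\le C\delta$.

We use the Łojasiewicz inequality [22]: if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^\theta$ for some $C$ and $\theta\in(0,1]$. Let $Z$ be the set of points of the cube where $R=s_0$. Take $f=\|R-s_0\|$ and $g=\operatorname{dist}(\cdot,Z)$. Jensen's inequality gives
$$\int\operatorname{dist}(w,Z)\,d\lambda\le C\delta^{\theta/2}.$$

The function $\chi(w)=\langle y,R(w)-s_0\rangle$ vanishes on $Z$ and is bounded by $\delta$. Its derivatives of each order are bounded uniformly over $\|y\|\le1$. Apply the interpolation inequality on a cube,
$$\|\nabla\chi\|_\infty\le C_j\|\chi\|_\infty^{1-1/j}\|\chi\|_{C^j}^{1/j},$$
with $j\ge4/\theta$. It gives $\|\nabla\chi\|_\infty\le C\delta^{1-\theta/4}$. Therefore
$$|\langle y,s-s_0\rangle|=\Big|\int\chi\,d\lambda\Big|\le C\delta^{1+\theta/4},$$
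which proves (1). ∎

## A.5 Proof for Theorem 2

Here $C$ depends only on $M$. The Hausdorff bound gives
$$|\operatorname{gap}(T)-\widehat{\operatorname{gap}}(T)|\le(2\|T\|+2)\varepsilon,\qquad\big||A|_D-|A|_{\hat D}\big|\le2\|A\|\varepsilon .$$
So every $T\in\mathcal C$ has gap at most $8M\varepsilon$.

Let $\Pi\in\mathcal T_M$ and $\hat\Pi=Q\Pi Q$. Then $\widehat{\operatorname{gap}}(\Pi)\le4M\varepsilon$. Replacing $\Pi$ by $\hat\Pi$ projects each counterfactual point orthogonally onto the affine hull of $\hat K$. This moves the point by at most $4M\varepsilon$ and does not increase its distance to $\hat K$. Hence
$$\hat\Pi\in\mathcal C,\qquad|\hat\Pi-\Pi|_D\le C\varepsilon. \tag{A.2}$$

**Three users locate a splitting.** Put $K_1=\Pi K$ and $K_2=\Pi^cK$. Choose $s_j,s_j'\in K_j$ at maximal distance, and let $t_j=s_j-s_j'$. These points are extreme in $K_j$, by strict convexity of the norm. So $s_1+s_2$, $s_1'+s_2$ and $s_1+s_2'$ lie in $S$.

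Take $\hat s_o,\hat s_v,\hat s_{v'}$ within $\varepsilon$ of these three points. By (A.2), the objective of Step 1 is at most $C\varepsilon$ at $\hat\Pi$. Its minimizer $T$ therefore satisfies
$$\|(I-T)t_1\|+\|Tt_2\|\le C\varepsilon .$$

For $e,e'\in D$, the vector $Te+(I-T)e'$ is a difference of two counterfactual points. It is thus within $2\operatorname{gap}(T)$ of $D$. Use this with $\pm e\in\Pi^cD$ and $e'=t_2$, and apply $\Pi^c$. Since $t_2$ is a longest vector of $\Pi^cD$,
$$\|t_2\pm\Pi^cTe\|\le\|t_2\|+C\varepsilon .$$
The parallelogram law gives $\|\Pi^cTe\|^2\le C(\varepsilon\operatorname{diam}S+\varepsilon^2)$. Claim 1 gives $\|\Pi Te\|\le C\varepsilon$. Together these bound $|T\Pi^c|_D$, and the symmetric argument bounds $|(I-T)\Pi|_D$. Since $T-\Pi=T\Pi^c-(I-T)\Pi$, part 1 follows.

**Purification contracts.** Assume (1), and let $f(t)=3t^2-2t^3$. Suppose that $\|T\|\le M$, $\Pi\in\mathcal T_M$, and $\delta:=|T-\Pi|_D+\operatorname{gap}(T)\le\delta_0$. We show that
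$$|f(T)-\Pi|_D\le C\tau\delta+C\operatorname{gap}(T). \tag{A.3}$$

Put $A=T-\Pi$. For $w\in K$, let $e=\Pi^c(w-s_0)$. Then $s_0+e\in K$ and $Te=Ae$. So $s_0+Ae$ is within $\operatorname{gap}(T)$ of some $s\in K$, and $\|s-s_0\|\le\delta$.

Apply (1) to $A^*y/(2M)$ for each unit vector $y$. This gives $\|A(s-s_0)\|\le2M\tau\delta$, and hence
$$\|A^2e\|\le2M\tau\delta+2M\operatorname{gap}(T).$$
Now $T^2e=A^2e+\Pi Te$, and every element of $\Pi^cD$ is a difference of two such vectors $e$. With Claim 1 we obtain
$$|T^2\Pi^c|_D\le C\tau\delta+C\operatorname{gap}(T).$$
The same argument for $(I-T,\Pi^c)$ bounds $|(I-T)^2\Pi|_D$. Finally, $1-f(t)=f(1-t)$ gives
$$f(T)-\Pi=(3I-2T)\,T^2\Pi^c-(I+2T)(I-T)^2\Pi,$$
which proves (A.3).

Let $T^+$ be the next iterate after $T\in\mathcal C$ in Step 3. Comparing it with the feasible point $\hat\Pi$ gives $|T^+-\Pi|_D\le2|f(T)-\Pi|_D+C\varepsilon$. Fix $\tau$ so that $C\tau\le1/4$ in (A.3). For small $\varepsilon$,
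$$|T-\Pi|_D\le\delta_0/2\quad\Longrightarrow\quad|T^+-\Pi|_D\le\tfrac12|T-\Pi|_D+C\varepsilon\le\delta_0/2. \tag{A.4}$$

**Approximate splittings are near exact ones.** Suppose that $\|T_j\|\le M$, $\operatorname{gap}(T_j)\to0$ and $|T_j^2-T_j|_D\to0$. The maps $T_j$ are uniformly Lipschitz, and $T_jD$ lies within $\operatorname{gap}(T_j)$ of the compact set $D$. By Arzelà–Ascoli, a subsequence converges uniformly on $D$.

The limit extends to a linear operator $T$ on $H_0$ with $\|T\|\le M$, $TD\subset D$ and zero gap. For $e\in D$,
$$T_j^2e-T^2e=T_j(T_j-T)e+(T_j-T)Te\to0 .$$
So $T$ is idempotent, and its extension by zero belongs to $\mathcal T_M$.

In particular, $\mathcal T_M$ is compact in $|\cdot|_D$. Applying (A.3) with $T$ a second splitting shows that distinct members are more than $\delta_0$ apart. Hence $\mathcal T_M$ is finite.

**The output.** By the compactness argument, for $\varepsilon<\varepsilon_0$ every survivor of Step 2 is within $\delta_0/2$ of some $\Pi\in\mathcal T_M$. By (A.4), Step 3 brings it within $C\varepsilon$ of that splitting.

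Conversely, for each $\Pi$ the operator from part 1 survives Step 2 when $\varepsilon$ is small. Indeed,
$$T^2-T=T(T-\Pi)+(T-\Pi)\Pi-(T-\Pi)$$
gives $|T^2-T|_D\le(M+2)|T-\Pi|_D=O(\sqrt\varepsilon)$.

The results thus form one cluster of radius $C\varepsilon$ around each splitting. The final step keeps one operator per cluster. ∎

## A.6 Proof for Theorem 3

The symbol $\lesssim$ hides a power of $\log n$ whose exponent depends only on $k$. Model constants are absorbed by taking $n$ large. Each high-probability statement below fails with probability $O(n^{-2})$. We use the scalar Hoeffding and Bernstein inequalities and their matrix versions [23].

By Cauchy's estimates, the tensor Chebyshev coefficients in $w$ of $h$, $\psi$ and $p/\rho$ decay geometrically, uniformly in $i$. Truncate at degree $C\log n$ in each coordinate. This leaves $J\lesssim1$ terms with bounded coefficients, and a uniform error of at most $n^{-3}$.

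**Step 1: estimating every row.** Let $P$ be the matrix of click probabilities. Divide the users into two halves. Let $U$ be one half and $u$ a user in the other.

Let $t(w)\in\mathbb R^J$ be the orthonormal tensor Legendre basis of the truncated polynomial space, so that $\|t(w)\|\lesssim1$. The density bound and matrix Chernoff give
$$G=\sum_{v\in U}t(w_v)t(w_v)^\top\succeq cnI .$$
The weights $\omega_v=t(w_v)^\top G^{-1}t(w_u)$ reproduce the value at $w_u$ of every polynomial in this space. Hence
$$\|\omega\|_2\lesssim n^{-1/2},\qquad\|P_u-\omega^\top P_U\|_\infty\le\rho n^{-2}. \tag{A.5}$$

Matrix Bernstein gives $\|Y_U-P_U\|\le\zeta:=\sqrt d\log n$. Let the columns of $W$ be the right singular vectors of $Y_U$ with singular values above $2\zeta$. By Weyl's inequality there are at most $J$ of them. Also $\|P_U(I-WW^\top)\|\le3\zeta$, so (A.5) gives
$$\|P_u(I-WW^\top)\|_2\lesssim\sqrt\rho .$$

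Next, give each item an independent uniform label in $\{1,\dots,B\}$, where $B=\lceil40\log n\rceil$. For a column $y$ of $W$, put
$$X_b=B\sum_{i\text{ with label }b}y_iY_{u,i}.$$
Condition on the users, the items and $Y_U$. By Hoeffding's inequality over the labels, the means of all $X_b$ given the labels are within $\lesssim\rho$ of $\langle y,P_u\rangle$. Given the labels, the $X_b$ are independent with variance at most $B^2\rho$. Each is therefore within $2B\sqrt\rho$ of its mean with probability at least $3/4$. Their median estimates $\langle y,P_u\rangle$ with error $\lesssim\sqrt\rho$, except with probability $O(n^{-4})$.

Use these medians as coefficients on the columns of $W$, and clip the resulting vector to $[\mu^2\rho,\rho]$. Call it $\hat P_u$. Doing this for both halves gives $\|\hat P_u-P_u\|_2\lesssim\sqrt\rho$ for all $u$. Consequently,
$$\max_u\|\log\hat P_u-\log P_u\|_m\lesssim d^{-1/2}. \tag{A.6}$$
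Let $\hat s_u$ be $\log\hat P_u$, centered over the items.

**Step 2: comparing sampled items with $\nu$.** We construct a linear isometry $E:(\mathbb R^m,\|\cdot\|_m)\to H\oplus\ell^2$, used only in the analysis, such that
$$\max_u\ \big(\|E\bar h_u-\Phi(w_u)\|+\|E\bar\psi_u-\Psi(w_u)\|\big)\lesssim m^{-1/2}. \tag{A.7}$$

Let $\xi(i)\in\mathbb R^{2J}$ list the retained coefficients of $h(\cdot,i)$ and $\psi(\cdot,i)$. Let $L\theta\in H$ be the function $\langle\theta,\xi(\cdot)\rangle$, centered under $\nu$. Let $\hat L\theta\in\mathbb R^m$ be its vector of sampled values, centered empirically.

For a unit vector $\theta$, the function $g=L\theta$ satisfies $\|g\|_\infty\lesssim1$. By Bernstein's inequality, its sample mean has absolute value $\lesssim m^{-1/2}$, and
$$\big|\|g\|_m^2-\|g\|^2\big|\lesssim\|g\|m^{-1/2}+m^{-1}.$$
These bounds hold simultaneously on an $n^{-1}$-net of the unit sphere, since the net has log-cardinality $\lesssim1$. It follows that, for some $\eta\lesssim m^{-1/2}$,
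$$\big|\|L\theta\|-\|\hat L\theta\|_m\big|\le\eta\|\theta\|\qquad\text{for all }\theta .$$

Put $Z=(L^*L)^{1/2}$ and $\hat Z=(\hat L^*\hat L)^{1/2}$. Let $a,b$ be unit eigenvectors of $Z,\hat Z$ with eigenvalues $\alpha,\beta$. Polarization and the last display give
$$(\alpha+\beta)\,|\langle a,(Z-\hat Z)b\rangle|=|\langle a,(Z^2-\hat Z^2)b\rangle|\le2\eta(\alpha+\beta+\eta).$$
So $|\langle a,(Z-\hat Z)b\rangle|\le4\eta$ if $\alpha+\beta\ge\eta$. Otherwise the same quantity is at most $|\alpha-\beta|\le\eta$. Hence $\|Z-\hat Z\|\le8J\eta$.

Write polar decompositions $L=\Omega Z$ and $\hat L=\hat\Omega\hat Z$, with $\Omega,\hat\Omega$ isometric on $\mathbb R^{2J}$. This is possible because $2J\le m$. Choose an isometry $E$ with $E\hat\Omega=\Omega$. Then $\|E\hat L-L\|\le8J\eta$. Up to truncation error, each profile and its sampled version are $L\theta$ and $\hat L\theta$ for the same $\theta$, with $\|\theta\|\le\sqrt J$. This proves (A.7).

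**Step 3: proof of part 1.** By the density bound, every point of the cube is within $C(\log n/n)^{1/k}$ of some $w_u$. The map $R$ is Lipschitz. With (A.6) and (A.7), this shows that $\{E\hat s_u\}$ is within Hausdorff distance $\varepsilon_n$ of $S$, for a suitable $A(k)$. Our assumption on $d$ gives $\varepsilon_n\to0$.

The set $K$ is regular by Claim 2, and Algorithm 1 is invariant under isometries. So Theorem 2 applies when we run it on $\hat s_1,\dots,\hat s_n$ with $\varepsilon=\varepsilon_n$. For each $\Pi'\in\mathcal T_M$ it returns one operator $T'$, and
$$\max_{u,v}\|ET'(\hat s_u-\hat s_v)-\Pi'(R(w_u)-R(w_v))\|\le C\varepsilon_n. \tag{A.8}$$
For the operator $T$ of the true splitting $\Pi$, (A.7) turns this into
$$\max_{u,v}\|T(\hat s_u-\hat s_v)-(\bar h_u-\bar h_v)\|_m\le C\varepsilon_n. \tag{A.9}$$

The candidates $\hat\psi_u=(I-T')\hat s_u$ therefore satisfy part 1. If both factors are prime, there are four operators. The two trivial ones are recognized by $\min(|T'|_{\hat D},|I-T'|_{\hat D})\le\varepsilon_n^{1/3}$.

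**Step 4: fixing the scalings.** Let $\mathcal N$ be the space of matrices of the form $(\alpha_u+\beta_i)$. For each returned $T'$, let $\hat h$ have rows $T'(\hat s_u-\hat s_1)$. Choose a $C^2$ function $\Lambda$ with $\Lambda'=\exp$ on $[\log\mu,0]$ and $\mu\le\Lambda''\le1$ everywhere. Compute
$$\hat N=\arg\min_{N\in\mathcal N}\sum_{u,i}\Big(\Lambda(\hat h_{u,i}+N_{u,i})-N_{u,i}O_{u,i}/\rho\Big).$$
This convex program uses only the row and column sums of $O$.

For the true candidate, (A.9) provides $N^*\in\mathcal N$ with $\|\hat h+N^*-h\|_{nm}\le C\varepsilon_n$. Strong convexity and the first-order condition give
$$\mu\|\hat N-N^*\|_{nm}\le\big\|\operatorname{Proj}_{\mathcal N}\big(O/\rho-\Lambda'(\hat h+N^*)\big)\big\|_{nm}\le\|\operatorname{Proj}_{\mathcal N}(O/\rho-e^h)\|_{nm}+C\varepsilon_n .$$
All row and column averages of $O/\rho-e^h$ have absolute value $\lesssim d^{-1/2}$, by Bernstein's inequality. Hence the matrix
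$$\tilde\psi=\log(\hat P/\rho)-\hat h-\hat N$$
is within $C\varepsilon_n$ of $\log r$ in $\|\cdot\|_{nm}$.

For each candidate, clip $\tilde\psi$ to $[\log\mu,0]$ and exponentiate to obtain $\hat r$. Discard the candidate if clipping moves $\tilde\psi$ by more than $\varepsilon_n^{1/3}$. The true candidate survives and has $\|\hat r-r\|_{nm}\le C\varepsilon_n$.

**Step 5: proof of part 2.** Consider a surviving candidate belonging to $\Pi'\ne\Pi$. The distance of a matrix from $\mathcal N$ is the norm of its doubly centered part. By (A.6)–(A.8), the distance of $\tilde\psi-\log r$ from $\mathcal N$ is therefore within $C\varepsilon_n$ of
$$\Big(\frac1{2n^2}\sum_{u,v}\|(\Pi'-\Pi)(R(w_u)-R(w_v))\|^2\Big)^{1/2}.$$
The summand is continuous in $(w_u,w_v)$ and not identically zero. It is bounded below on a product of two fixed balls, each of which contains a constant fraction of the users. So this quantity is at least a positive constant. Clipping changes $\tilde\psi$ by $o(1)$, and hence $\|\hat r-r\|_{nm}\ge c$ for every wrong survivor.

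Choose the survivor with the least squared loss on $t$ randomized impressions. Its expected loss is $\|\hat r-r\|_{nm}^2$ plus a term common to all candidates. By Hoeffding's inequality, a wrong candidate is chosen with probability at most $|\mathcal T_M|e^{-ct}$. Taking $t=\lceil C\log(2/\delta)\rceil$ proves part 2.

**Step 6: proof of part 3.** Since $r$ depends on $w$, there are a small interior cube $X$, a coordinate direction $e$ and $c>0$ such that
$$\|r(w+\tau e,\cdot)-r(w,\cdot)\|_{L^2(\nu)}\ge c\tau$$
for all $w\in X$ and all small $\tau>0$.

Fix a user $u$, and condition on the items and on the other users' embeddings. Compare $w_u=w$ with $w_u=w+\tau e$. Each pair $(O_{u,i},Y_{u,i})$ contributes at most $C\rho\tau^2$ to the Kullback–Leibler divergence. The $n$ randomized impressions contribute at most $C\tau^2$ in total. For $\tau=c'd^{-1/2}$ with $c'$ small, the total variation distance is thus at most $1/2$.

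Le Cam's two-point bound shows that the two risks for row $u$ sum to at least
$$\tfrac14\|r(w+\tau e,\cdot)-r(w,\cdot)\|_m^2 .$$
The expectation of this quantity over the items is at least $c/d$. Integrate over $w\in X$, use the lower bound on the density of $w_u$, and average over $u$. This gives $\mathbb E\|\hat r-r\|_{nm}^2\ge c/d$. ∎
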